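# The Exact Orientation-Tracking Horizon of Revolute Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking guarantees for geometric impedance control assume that the manipulator Jacobian never loses rank. We determine when a controller can enforce this for the orientation of a serial revolute arm. The answers depend on the sum $\Lambda$ of the link twist angles. Among controllers whose motion depends continuously on the reference, with any memory or preview, the infimum of the worst-case orientation error over references of total rotation at most $L$ is $\min\{\pi,\max(0,L-H)\}$, for an explicit horizon $H<\Lambda$. All $k$-parameter families of references, of any length, can be followed continuously and without singularities if and only if $\Lambda>(k+1)\pi$. A causal finite-state switching controller can follow every orientation reference forever without singularities if and only if $\Lambda>\pi$. These constructions assume no joint limits and leave the position free, while the impossibility statements also apply to pose tracking. We then give switching controllers on $SE(3)$ for two classes of redundant arms, over specified position regions. There, geometric impedance control converges locally with no assumption on the Jacobian.

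## 1. Introduction

Impedance control (Hogan, 1985) in operational space (Khatib, 1987) makes an end-effector behave like a rigid body tied to a moving reference. Building on Bullo and Murray (1999), Seo et al. (2023) formulated it on $SE(3)$ with a left-invariant spring and analyzed its tracking stability. Their theorems assume that the Jacobian has full rank along the motion. This is a condition on the closed loop, and it raises the question of whether any controller can guarantee it.

The usual remedy for singularities is to add joints (Hollerbach, 1985), and several limits of this remedy are known. Pseudoinverse control does not avoid singularities (Baillieul et al., 1984). Gottlieb (1986, 1988) showed that the orientation map of a revolute arm has no continuous right inverse, and that it maps no closed manifold of regular configurations submersively onto $SO(3)$. Baker and Wampler (1988) excluded locally cyclic tracking methods, which follow small closed paths by closed joint paths. These results are surveyed by Pavešić (2018). More recently, Elias and Wen (2024) proved that algorithmic singularities are unavoidable when the redundancy of a seven-joint arm is parameterized.

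These statements do not cover general non-cyclic controllers, such as null-space optimization, predictive control and recurrent policies. Nor do they say how far, or how accurately, an arm can track before it must fail.

In this paper, we answer these questions exactly for the orientation of revolute arms without joint limits. Let $\Lambda$ be the sum of the link twist angles, each taken in $[0,\pi/2]$, and let $\alpha$ be the largest.

1. Every continuous controller has a finite horizon. From the best initial orientation, the optimal horizon is $\Lambda-\alpha$. Beyond the horizon, the optimal worst-case error grows by one radian per radian of commanded rotation until it reaches $\pi$ (Theorem 1).
2. If the reference is drawn from a known family, its length is irrelevant and the number $k$ of task parameters decides. The exact condition is $\Lambda>(k+1)\pi$ (Theorem 2).
3. Finite-state switching removes both restrictions exactly when $\Lambda>\pi$ (Theorem 3).

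Thus no number of joints lets a continuous controller follow every orientation reference, whereas four joints suffice for a switching one. For full poses, we treat arms with a redundant spherical wrist, and we characterize the position regions on which the anthropomorphic seven-joint arm can avoid singularities (Corollary 2 and Theorem 5). In these cases the rank assumption of geometric impedance control becomes a conclusion, for small initial errors (Theorem 4).

The idea that paths on the sphere carry the obstruction is due to Gottlieb. Wampler (1988) used winding numbers to bound the workspaces on which an inverse kinematic function exists. The signature bound in Appendix A.1 is closely related to the index computations of Kapovich and Millson (1999). Appendix A.3 follows the deformation method behind Morse index estimates (Lazer and Solimini, 1988). Discrete memory was used to lift attitude paths to quaternions by Mayhew et al. (2013), and schemes that switch between redundancy parameterizations are reviewed by Elias and Wen (2024). To our knowledge, the exact horizon and the thresholds above are new.

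Section 2 describes the model. Section 3 proves the general results, Section 4 applies them to standard arms, and Section 5 concludes.

## 2. Manipulator Model

### 2.1 Distances on $SO(3)$ and $S^2$

For $v\in\mathbb R^3$, let $\hat v$ be the matrix with $\hat vx=v\times x$. We write $d$ both for the angle between unit vectors and for the rotation angle between elements of $SO(3)$. Then $d(Rb,R'b)\le d(R,R')\le\pi$ for every unit vector $b$. A reference $g_d=(R_d,p_d)$ has body velocity $V_d$ and body angular velocity $\omega_d$, so that $\dot R_d=R_d\hat\omega_d$.

### 2.2 Forward Kinematics

Let $g(q)=(R(q),p(q))$ be the forward kinematics of a serial arm with $n$ revolute joints. Let $a_i(q)\in S^2$ be the direction of axis $i$ in the spatial frame. The vector $a_1$ is constant, and $a_n(q)=R(q)b$ for a constant unit vector $b$. The spatial angular velocity is $J\dot q$, where

$$
J=[a_1\ \cdots\ a_n],\qquad
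\frac{\partial a_j}{\partial q_i}=\begin{cases}a_i\times a_j,& i<j,\\ 0,& i\ge j.\end{cases}
\tag{1}
$$

A configuration is *regular* if $\operatorname{rank}J=3$. This is necessary for the body Jacobian $J_b$ to have rank six.

Orient the axes successively so that the link twists $\alpha_i=d(a_i,a_{i+1})$ lie in $[0,\pi/2]$, and put

$$
\Lambda=\sum_{i=1}^{n-1}\alpha_i,\qquad \alpha=\max_i\alpha_i .
$$

**Assumption 1.** The joint space is the full torus $\mathbb T^n$, and at least two link twists are nonzero.

This assumption holds throughout. Its second part only excludes arms with no regular configuration. If $\alpha_i=0$, then $R$ depends on $q_i,q_{i+1}$ only through their sum. When only orientation is concerned, we therefore merge such joints and assume that all $\alpha_i>0$.

The axes form a spherical polygon $(a_1,\dots,a_n)$ with fixed first vertex and sides $\alpha_1,\dots,\alpha_{n-1}$. We call it the *chain*. The chain determines $q_1,\dots,q_{n-1}$ successively, and $R$ then determines $q_n$. Hence configurations correspond diffeomorphically to pairs consisting of a chain and a rotation $R$ with $Rb=a_n$.

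**Lemma 1.** For any permutation of the side lengths, there is a diffeomorphism from the space of chains to the space of permuted chains that preserves the first and last vertices.

*Proof.* It suffices to exchange two adjacent sides of unequal length, with vertices $c,c',c''$. Their lengths sum to less than $\pi$, so $c+c''\ne0$. The half-turn about $c+c''$ exchanges $c$ and $c''$. Applying it to $c'$ alone exchanges the two lengths. This operation is smooth, and repeating it restores the chain. ∎

### 2.3 Manipulator Dynamics and Continuous Trackers

The arm obeys

$$
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=T,
\tag{2}
$$

with positive definite inertia $M$ and input torque $T$. Any smooth joint motion can be reproduced by computed torque from the matching initial state.

Fix a reachable orientation $R_0$ and a duration $t_f>0$. Let $\mathcal R_L$ be the set of smooth references $R_d:[0,t_f]\to SO(3)$ with

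$$
R_d(0)=R_0,\qquad \omega_d(0)=0,\qquad \int_0^{t_f}|\omega_d|\,dt\le L .
$$

A *continuous tracker* is a map $R_d\mapsto q(\cdot)$ that is continuous from $\mathcal R_L$, with the $C^\infty$ topology, to $C([0,t_f],\mathbb T^n)$. It need not be causal, it may choose its initial posture, and it may pass through singularities.

Every locally Lipschitz dynamic feedback for (2) defines a continuous tracker, provided its solutions from the given initial state exist on $[0,t_f]$. A pose controller is included by giving it a constant position reference.

## 3. Limits of Singularity-Free Tracking

### 3.1 Derivation of the Tracking Horizon

Let $S\subset S^2$ be the circle of angular radius $\alpha$ about $a_1$. Define

$$
\delta_0=d(R_0b,S)=|d(a_1,R_0b)-\alpha|,\qquad H=\Lambda-\alpha-\delta_0 .
\tag{3}
$$

By Lemma 1, we may place the longest side of the chain first. The remaining sides then form a path of length $\Lambda-\alpha$ from $S$ to the tool axis $a_n$. In particular $H\ge0$.

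The lower bound comes from a reference that traces out the very path on which the arm ends. The next lemma finds such a reference.

**Lemma 2.** Let $Q\in SO(3)$, $0<\ell<\pi$, and $B=\{v\in(b^\perp)^m:|v_j|\le\ell \text{ for all } j\}$. Suppose that $z_0,\dots,z_m:B\to S^2$ are continuous and satisfy

$$
d(z_{j-1},z_j)\le\ell,\qquad z_m(v)=Qe^{\hat v_1}\cdots e^{\hat v_m}b .
$$

Then $z_0(v)=Qb$ for some $v\in B$.

*Proof.* Given $v$, put $Q_m=Qe^{\hat v_1}\cdots e^{\hat v_m}$ and proceed backwards. Suppose $Q_jb=z_j(v)$. Since $d(z_{j-1},z_j)<\pi$, there is a unique $u_j\in b^\perp$ with $|u_j|<\pi$ and $Q_je^{-\hat u_j}b=z_{j-1}(v)$. It depends continuously on $v$, and $|u_j|=d(z_{j-1},z_j)\le\ell$. Set $Q_{j-1}=Q_je^{-\hat u_j}$.

The map $v\mapsto u$ sends the compact convex set $B$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point $Q_0=Q$, and so $z_0=Qb$. ∎

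**Theorem 1.** For every $L\ge0$,

$$
\inf_{\text{continuous trackers}}\ \sup_{R_d\in\mathcal R_L}\ \max_t\, d\big(R(q(t)),R_d(t)\big)=\min\{\pi,\max(0,L-H)\}.
\tag{4}
$$

More precisely:

(a) If $L>H$, then for every continuous tracker there is a reference in $\mathcal R_L$ with
$$d\big(a_n(q(t_f)),R_d(t_f)b\big)\ge\min\{\pi,L-H\}.$$
It consists of at most $\lfloor L/\pi\rfloor+2$ rest-to-rest rotations about fixed axes.

(b) If $L<H$, a smooth, causal, finite-dimensional tracker follows every reference in $\mathcal R_L$ exactly, from one suitably chosen initial posture. It stays in a compact set of regular configurations and satisfies $|\dot q|\le\Gamma|\omega_d|$ for a constant $\Gamma$.

*Proof.* We first prove (a), which gives the lower bound in (4). Let $m=\lfloor L/\pi\rfloor+1$, so that $L/m<\pi$. Consider the compact set of $v=(v_0,\dots,v_m)\in(b^\perp)^{m+1}$ with $\sum|v_j|\le L$, and the references

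$$
R_v(t)=R_0e^{\chi_0(t)\hat v_0}\cdots e^{\chi_m(t)\hat v_m}\in\mathcal R_L .
$$

Here the $\chi_j$ rise smoothly from $0$ to $1$ on successive disjoint subintervals of $(0,t_f)$. The final configuration $q_v$ is continuous in $v$. Let

$$
\varepsilon=\max_v d\big(a_n(q_v),R_v(t_f)b\big),
$$

and suppose that $\varepsilon<\min\{\pi,L-H\}$. Then $W=\Lambda-\alpha+\varepsilon$ satisfies

$$
W<L+\delta_0 .
\tag{5}
$$

Reorder the chain of $q_v$ with its longest side first. Delete that side, and append the shortest arc from $a_n(q_v)$ to $R_v(t_f)b$. This gives a 1-Lipschitz path $\zeta_v:[0,W]\to S^2$, continuous in $v$, with

$$
\zeta_v(0)\in S,\qquad \zeta_v(W)=R_v(t_f)b .
$$

If $L\le W$, take $v_0=0$ and apply Lemma 2 with $Q=R_0$, $\ell=L/m$ and $z_j=\zeta_v(W-L+j\ell)$. For some $v$ we obtain $\zeta_v(W-L)=R_0b$. Hence $\delta_0\le W-L$, contrary to (5).

If $L>W$, fix $v_0$ with $|v_0|\le L-W$ and $R_0e^{\hat v_0}b\notin S$. Apply Lemma 2 with $Q=R_0e^{\hat v_0}$, $\ell=W/m$ and $z_j=\zeta_v(j\ell)$. For some $v$ we obtain $\zeta_v(0)=Qb\notin S$, again a contradiction. This proves (a).

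We now construct the trackers. Put $r=n-2$ and order the sides as $\beta_1,\dots,\beta_r,\alpha$. Choose $\mu>0$ with $3\mu<\min_j\beta_j$, and let $s_j=\sum_{i\le j}(\beta_i-3\mu)$.

Let $\bar R:[0,\delta_0]\to SO(3)$ be a unit-speed rotation with $\bar R(0)b\in S$ and $\bar R(\delta_0)=R_0$. Introduce the clock

$$
\dot s=\sqrt{|\omega_d|^2+\mu^2},\qquad s(0)=\delta_0,
$$

and extend $\bar R$ by $\bar R(s(t))=R_d(t)$. Then $\bar R$ is 1-Lipschitz, and $s(t_f)\le\delta_0+L+\mu t_f$.

The tracker keeps $r$ copies of the reference and freezes them one after another:

$$
\dot Y_j=\kappa_j(s)Y_j\hat\omega_d,\qquad Y_j(0)=\bar R(\min\{s_j,\delta_0\}),\qquad j=1,\dots,r .
\tag{6}
$$

The smooth function $\kappa_j$ takes values in $[0,1]$, equals $1$ for $s\le s_j$, and vanishes for $s\ge s_j+\mu$. Thus $Y_j=R_d$ while $s\le s_j$, and $Y_j$ is always within $\mu$ of $\bar R(\min\{s_j,s\})$. With $y_0=\bar R(0)b$ and $y_j=Y_jb$, it follows that

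$$
d(y_{j-1},y_j)\le\beta_j-\mu .
\tag{7}
$$

Set $c_0=a_1$, so that $d(c_0,y_0)=\alpha$. If $d(c_{j-1},y_{j-1})=\alpha$, then (7) gives

$$
0\le\alpha-\beta_j<d(c_{j-1},y_j)<\alpha+\beta_j\le\pi .
$$

There is therefore a unique point $c_j$, depending smoothly on the data, with

$$
d(c_{j-1},c_j)=\beta_j,\qquad d(c_j,y_j)=\alpha,\qquad \det[c_{j-1}\ c_j\ y_j]>0 .
$$

The polygon $(c_0,\dots,c_r,y_r)$ has sides $\beta_1,\dots,\beta_r,\alpha$. Lemma 1 turns it into a chain of the arm ending at $Y_rb$. Together with $Y_r$, this chain defines a configuration $q=\Phi(Y_1,\dots,Y_r)$ with $R(q)=Y_r$.

The map $\Phi$ is smooth near the compact set defined by (7). Differentiating $R(\Phi(Y))=Y_r$ with respect to $Y_r$ shows that its values are regular. The speed bound follows from (6).

Finally, $s(t_f)-s_r\le L-H+(3r+t_f)\mu$. If $L<H$ and $\mu$ is small, then $Y_r=R_d$ throughout, which proves (b). In general the error is at most $\mu+\max\{0,L-H+(3r+t_f)\mu\}$, and it never exceeds $\pi$. Letting $\mu\to0$ gives the upper bound in (4). ∎

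**Corollary 1.** Consider a locally Lipschitz, possibly dynamic feedback defined on the states where $J_b$ has full rank. Suppose that, from a fixed initial state matched to $R_0$, it tracks the reference orientation exactly for as long as its solution exists. If $L>H$, then for some reference in $\mathcal R_L$ the solution leaves every compact subset of this domain by time $t_f$.

*Proof.* Otherwise all solutions exist on $[0,t_f]$ and depend continuously on the reference. This contradicts Theorem 1(a). ∎

**Remark 1.** Comments on Theorem 1.

1. Corollary 1 applies to the geometric impedance laws of Seo et al. (2023), and to their redundant versions with any locally Lipschitz null-space law.
2. The horizon is independent of $t_f$, the link lengths and the gains. Moving slowly does not extend it. Part (a) also holds with joint limits.
3. The obstruction differs from the impossibility of global attitude stabilization (Bhat and Bernstein, 2000). A fully actuated free rigid body follows every smooth reference exactly from a matched initial state.
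4. The statement concerns the worst case. The references producing a given smaller error form a set with nonempty interior, but this set may be small.

### 3.2 Tracking a Parameterized Family of References

A policy is often needed only for a family of tasks. A *$k$-parameter family* is a smooth map $R_d:X\times[0,t_f]\to SO(3)$ with $R_d(\cdot,0)=R_0$, where $X$ is a compact $k$-manifold, possibly with boundary. The total rotation is unrestricted.

Let $\rho(q)$ be the smallest eigenvalue of $JJ^T$. The first lemma says that self-motion can move a whole family a uniform distance away from the singularities.

**Lemma 3.** Suppose $\Lambda>(k+1)\pi$. There is $\rho_0>0$ with the following property. Every smooth map $\phi$ from a compact $k$-manifold to the regular configurations can be deformed smoothly, through regular configurations and with $R\circ\phi$ fixed, into $\mathcal K=\{\rho\ge\rho_0\}$.

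*Proof.* See Appendix A. ∎

Let $\Omega$ be the space of paths in $S^2$ from $a_1$ to $y_*=(-1)^{k+1}a_1$. Call a map $\mathbb T^k\to\Omega$ *essential* if it is nonzero on $H_k(\cdot\,;\mathbb Z)$.

**Lemma 4.** Essential maps exist. An essential family of spherical polygons, with continuously varying vertices and sides shorter than $\pi$, contains a polygon of length at least $(k+1)\pi$.

*Proof.* The Pontryagin ring of the loop space of $S^2$ is polynomial on one generator of degree one (Bott and Samelson, 1953). A $k$-fold product of a circle representing this generator, followed by a fixed path to $y_*$, is essential.

Suppose that all polygons of a family have length at most $(k+1)\pi-3\eta$, with $\eta>0$ small. Append a fixed arc of length $\eta$, ending at $y'$. This is a homotopy equivalence of path spaces. There is exactly one geodesic from $a_1$ to $y'$ with length in each interval $(j\pi,(j+1)\pi)$, and it has index $j$. For $j=k$ its length is $(k+1)\pi-\eta$.

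For nonconjugate endpoints, an energy sublevel set has the homotopy type of a CW complex with one $j$-cell for each geodesic of index $j$ that it contains (Milnor, 1963, Theorem 16.3). Parameterized at constant speed, our family therefore lies in a sublevel set whose cells have dimension less than $k$. Hence it is not essential. ∎

**Theorem 2.** Let $k\ge0$, and let $q_0$ be regular with $R(q_0)=R_0$. The following are equivalent:

(i) $\Lambda>(k+1)\pi$.

(ii) For every $k$-parameter family there is a smooth map $q:X\times[0,t_f]\to\mathbb T^n$, taking only regular values, with $q(\cdot,0)=q_0$ and $R(q)=R_d$.

If $\Lambda<(k+1)\pi$, there is a $k$-parameter family on which every continuous $q$ with $q(\cdot,0)=q_0$ has orientation error at least $\min\{\pi,(k+1)\pi-\Lambda\}$ somewhere.

*Proof.* Assume (i), and decrease $\rho_0$ so that $q_0\in\mathcal K$. The family has bounded angular velocity. Hence there is $h>0$ such that solutions of

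$$
\dot q=J^T(JJ^T)^{-1}R_d\omega_d
\tag{8}
$$

starting in $\mathcal K$ remain regular for time $h$. These solutions track exactly.

Suppose the motion has been built up to time $t$, ends in $\mathcal K$, and satisfies (8) near $t$. Continue it by (8) to $t_1=\min\{t+h,t_f\}$. Let $\phi_\tau$, $\tau\in[0,1]$, be the deformation of $q(\cdot,t_1)$ given by Lemma 3.

By compactness, (8) transports all the $\phi_\tau$ backwards to regular maps $\phi_{\tau,t'}$, for $t'$ in a short interval ending at $t_1$. On that interval replace the motion by $\phi_{\chi(t'),t'}$, where $\chi$ rises smoothly from $0$ to $1$ in the interior. The new motion is smooth, tracks exactly, satisfies (8) near $t_1$, and ends in $\mathcal K$. Finitely many steps prove (ii).

For the remaining claims, choose a smooth family of paths $y(\lambda,t)$, $\lambda\in\mathbb T^k$, from $R_0b$ to $y_*$, which is essential when preceded by the chain of $q_0$. Lemma 4 provides one, because prefixing a fixed path is a homotopy equivalence. Parallel transport of $R_0$ gives a family $R_d$ with $R_db=y$.

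Let $q$ be continuous with $q(\cdot,0)=q_0$, and suppose its maximum error is $\varepsilon<\pi$. Let $\zeta_{\lambda,t}$ be the chain of $q(\lambda,t)$ followed by the shortest arc to $y(\lambda,t)$. Following $\zeta_{\lambda,t}$ by $y(\lambda,\cdot)|_{[t,t_f]}$ gives, as $t$ varies, a homotopy in $\Omega$. Thus $\zeta_{\cdot,t_f}$ is essential, and Lemma 4 gives

$$
\Lambda+\varepsilon\ge(k+1)\pi .
$$

This proves the last claim.

Under (ii) we have $\varepsilon=0$, and no final chain lies on a great circle. Cut the corners of each final chain, replacing it by the polygon through its endpoints and the midpoints of its sides. This is achieved by a homotopy and strictly shortens every chain. Lemma 4 now gives $\Lambda>(k+1)\pi$. ∎

### 3.3 Tracking by Finite-State Switching

Let $F$ denote either the orientation map $R$ or the pose map $g$. Call $q$ *nonsingular* if $dF(q)$ is onto. Give the target group the left-invariant metric in which speed is the norm of the body velocity, written $V_d$ in both cases.

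A *switching tracker* on a compact set $D$ of targets is a causal algorithm whose memory consists of a finite-valued state and one clock. For every smooth reference $g_d:[0,\infty)\to D$, it chooses an initial posture and outputs a smooth $q_d$ with $F(q_d)=g_d$. We require that $q_d$ stay in a fixed compact set of nonsingular configurations, and that

$$
|\dot q_d|\le\Gamma(|V_d|+\mu),\qquad |\ddot q_d|\le\Gamma(|V_d|^2+|\dot V_d|+\mu^2).
\tag{9}
$$

Here $\mu>0$ can be chosen freely, and $\Gamma$ is independent of $\mu$ and of the reference.

**Lemma 5.** Suppose every point of $D$ has a nonsingular preimage. Suppose also that there is a compact set $\mathcal K$ of nonsingular configurations such that every nonsingular configuration over $D$ can be joined to $\mathcal K$ by a nonsingular self-motion. Then a switching tracker on $D$ exists.

*Proof.* Near each point of $\mathcal K$, the map $F$ is a projection $B\times E\to B$, with $B$ an open set of targets and $E$ a ball. Choose finitely many such charts, and compact sets $D_j,D_j'$ with $D_j\subset\operatorname{int}D_j'$ and $D_j'\subset B_j$, so that the sets $D_j\times E$ cover $\mathcal K$. Let $\sigma_j$ be the section over $B_j$ through the center of $E$.

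Take an index $i$ and a point $x\in D_i'\cap D$. By hypothesis, a nonsingular self-motion joins $\sigma_i(x)$ to $\mathcal K$, and hence to $\sigma_j(x)$ for some $j$ with $x\in D_j$. Near this compact path, $F$ is again a product projection. The path therefore extends to a smooth homotopy $\sigma(\cdot,\tau)$ of nonsingular sections, from $\sigma_i$ to $\sigma_j$, over a closed ball $\bar B(x,2r_x)\subset B_i\cap D_j'$.

For each $i$, finitely many of the balls $B(x,r_x)$ cover $D_i'\cap D$. This gives a finite table of homotopies. Let $\eta$ be the smallest of the radii $r_x$ used.

Run the clock $\dot s=\sqrt{|V_d|^2+\mu^2}$ from $s=0$, and make a decision whenever $s=m\eta$ for an integer $m$. At each decision we maintain $g_d\in D_i'$ and $q_d=\sigma_i(g_d)$ for some $i$. This can be arranged initially, since the $D_j$ cover $D$.

At a decision, select a ball $B(x,r_x)$ from the table for $i$ that contains $g_d$. Until the next decision, output

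$$
q_d=\sigma\big(g_d,\chi(s/\eta-m)\big),
$$

where $\chi$ rises smoothly from $0$ to $1$ inside $(0,1)$. In this period the reference travels at most $\eta$, so it stays in $\bar B(x,2r_x)\subset D_j'$. The required property therefore holds at the next decision with index $j$.

On both sides of that decision the output is $\sigma_j(g_d)$, so it is smooth. The table is finite and its domains are compact. Together with $|\ddot s|\le|\dot V_d|$, this gives the compact range and (9). ∎

**Theorem 3.** The orientation map has a switching tracker on all of $SO(3)$ if and only if $\Lambda>\pi$.

*Proof.* Suppose $\Lambda>\pi$. Theorem 2 with $k=0$ gives a regular preimage of every orientation, and Lemma 3 with $k=0$ gives $\mathcal K$. Apply Lemma 5.

If $\Lambda\le\pi$, a chain from $a_1$ to $-a_1$ either does not exist or lies on a great circle. An orientation with $Rb=-a_1$ then has no regular preimage. ∎

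**Corollary 2.** Suppose the arm ends in a wrist with concurrent axes whose own link twists sum to more than $\pi$, and place the tool frame at the wrist center. Suppose the preceding joints have a smooth inverse kinematic map for the wrist center on a neighborhood of a compact set $\mathcal P\subset\mathbb R^3$. Then the pose map has a switching tracker on $SO(3)\times\mathcal P$.

*Proof.* Drive the preceding joints by the inverse map, and let $R_a(p_d)$ be the resulting orientation of the wrist base. Apply Theorem 3 to the wrist, with reference $R_a(p_d)^TR_d$. The Jacobian is block triangular with surjective diagonal blocks. The bounds (9) follow from the chain rule and compactness. ∎

### 3.4 Impedance Control without a Rank Assumption

For symmetric positive definite gains $K_p,K_R,K_d$, Seo et al. (2023) use the potential, elastic wrench and velocity error

$$
P=\operatorname{tr}\big(K_R(I-R_d^TR)\big)+\tfrac12(p-p_d)^TR_dK_pR_d^T(p-p_d),
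$$

$$
f_g=\begin{bmatrix}R^TR_dK_pR_d^T(p-p_d)\\ (K_RR_d^TR-R^TR_dK_R)^\vee\end{bmatrix},\qquad
e_V=J_b\dot q-\mathrm{Ad}_{g^{-1}g_d}V_d ,
$$

where $\vee$ inverts the hat map. They show that $\dot P=f_g^Te_V$.

Let $q_d$ come from a switching tracker for the pose map. Let the columns of $Z(t)$ be an orthonormal basis of $\ker J_b(q_d)$, propagated by $\dot Z=\dot\Pi Z$, where $\Pi$ is the orthogonal projector onto this kernel. Put $z=Z^T(q-q_d)$ and $\tilde M=(J_bM^{-1}J_b^T)^{-1}$.

Near $q_d$, the square matrix obtained by stacking $J_b(q)$ and $Z^T$ is invertible. Hence a unique torque in (2) produces

$$
\tilde M\dot e_V=-\tfrac12\dot{\tilde M}e_V-f_g-K_de_V,\qquad \ddot z=-2\dot z-z .
\tag{10}
$$

Up to a skew-symmetric velocity term, the first equation is the error dynamics of geometric impedance control.

**Theorem 4.** Suppose the pose map has a switching tracker on $D$. Let $g_d$ be any smooth reference in $D$ with $V_d$ and $\dot V_d$ bounded. If $(q,\dot q)$ starts sufficiently close to $(q_d,\dot q_d)$, then the solution of (10) exists for all time and the smallest singular value of $J_b$ stays bounded away from zero. Moreover, $g_d^{-1}g\to I$ and $e_V\to0$.

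*Proof.* The path $q_d$ stays in a compact nonsingular set. By the inverse function theorem, there is a tube of fixed radius around it in which the stacked matrix is uniformly invertible and

$$
|q-q_d|\le\Gamma'\big(\operatorname{dist}(g,g_d)+|z|\big).
$$

In this tube, $V=\tfrac12e_V^T\tilde Me_V+P$ satisfies $\dot V=-e_V^TK_de_V$, and $|z|^2+|\dot z|^2$ is nonincreasing. The function $P$ depends only on $g_d^{-1}g$ and has a nondegenerate minimum at $I$. A solution with small initial error therefore never reaches the boundary of the tube. By (9) its velocity is bounded, so it exists for all time.

Equation (10) shows that $\dot e_V$ is bounded, and Barbalat's lemma gives $e_V\to0$. Consequently $\frac{d}{dt}(\tilde Me_V)=-f_g+o(1)$, while $\tilde Me_V\to0$. Since $f_g$ is uniformly continuous, $f_g\to0$. Its zero at $g_d^{-1}g=I$ is isolated, which completes the proof. ∎

## 4. Results for Standard Manipulators

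Table 1 evaluates Theorems 1 and 2 for the orientation task.

**Table 1.** Orientation-tracking limits, with the position left free.

| Arm | $\Lambda$ | Best horizon $\Lambda-\alpha$ | Largest $k$ in Theorem 2 |
|---|---|---|---|
| Orthogonal three-joint wrist | 180° | 90° | none |
| Orthogonal four-joint wrist | 270° | 180° | 0 |
| UR5e | 270° | 180° | 0 |
| Seven joints, all link twists 90° | 540° | 450° | 1 |
| $n\ge4$ joints, all link twists 90° | $(n-1)\,90^\circ$ | $(n-2)\,90^\circ$ | $\lfloor n/2\rfloor-2$ |

For example, start the UR5e simulated by Seo et al. (2023) with its last axis perpendicular to its first. For every continuous tracker, some sequence of four rotations totaling at most 360° ends with the tool axis pointing exactly opposite to the commanded direction.

For full poses, Corollary 2 covers seven-joint arms with three positioning joints and an orthogonal four-joint wrist. The more common anthropomorphic design behaves differently. Its kinematics are

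$$
R=R_z(q_1)R_y(q_2)R_z(q_3)R_y(q_4)R_z(q_5)R_y(q_6)R_z(q_7),\qquad p=l_1a_3+l_2a_5,
$$

where $p$ is the wrist center and $l_1,l_2>0$. Its singular configurations are classical (Kreutz-Delgado et al., 1992). The next theorem determines where they can always be avoided.

**Theorem 5.** Let $\mathcal P$ be a compact subset of the shell $|l_1-l_2|<|p|<l_1+l_2$. The anthropomorphic arm has a switching tracker on $SO(3)\times\mathcal P$ if and only if $\mathcal P$ misses the two spheres $|p\mp l_1a_1|=l_2$. If $\mathcal P$ meets one of them, some reference in $SO(3)\times\mathcal P$ is followed by no continuous nonsingular joint motion, whatever the initial posture.

*Proof.* Put $e=p/|p|$. In the shell, neither $a_3$ nor $a_5$ is parallel to $e$. With $\omega_s=\sum_{i\le3}a_i\dot q_i$ and $\omega_w=\sum_{i\ge5}a_i\dot q_i$, the velocities are

$$
\dot p=\omega_s\times p+l_2\dot q_4\,a_4\times a_5,\qquad \omega=\omega_s+\dot q_4a_4+\omega_w .
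$$

As a function of unrestricted $(\omega_s,\dot q_4,\omega_w)\in\mathbb R^7$, this map is onto, with kernel spanned by $(e,0,-e)$.

Call the shoulder *locked* if $a_3=\pm a_1$, and the wrist *locked* if $a_5=\pm a_7$. The kernel computation gives two facts:

- The arm is singular if $e,a_1,a_2,a_3$ are coplanar, or if $e,a_5,a_6,a_7$ are coplanar.
- With the shoulder unlocked, the arm is nonsingular exactly when $J_w=[e\ a_5\ a_6\ a_7]$ has rank three.

At a fixed pose, the pair $(a_3,a_5)$ can swivel about $e$ through an angle $\psi$. This is a smooth nonsingular self-motion as long as nothing is locked. The shoulder can lock exactly when $p$ lies on one of the two spheres.

Suppose first that $\mathcal P$ misses the spheres. Let $\gamma\in(0,\pi/2]$ be a lower bound, over $\mathcal P$, for the angle between the lines of $e$ and $a_5$. The wrist locks for at most two values of $\psi$ modulo $2\pi$, and if there are two they differ by $\pi$. In particular, every pose has a nonsingular preimage.

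From an unlocked configuration, we can thus swivel over an arc of length at least $\pi$. Two positions of $a_5$ a quarter-turn apart span lines making an angle at least $\gamma$. At one of them, $|\det[a_5\ a_6\ a_7]|\ge\sin(\gamma/2)$.

From a nonsingular configuration with locked wrist, counter-rotate joints 5 and 7 until $a_6\perp e$, in the direction that increases $|\det[e\ a_5\ a_6]|$. This determinant then has magnitude at least $\sin\gamma$.

By the Cauchy–Binet formula, both motions end in the compact nonsingular set

$$
\mathcal K=\{q:\ p(q)\in\mathcal P,\ \det(J_wJ_w^T)\ge\sin^2(\gamma/2)\}.
$$

Lemma 5 gives the tracker.

Now let $p\in\mathcal P$ lie on one of the spheres. Choose a configuration $q^\circ$ at this position with both shoulder and wrist locked, and command

$$
p_d=p,\qquad R_d(t)=e^{t\hat e}R(q^\circ),\qquad 0\le t\le4\pi .
$$

Suppose a continuous nonsingular motion follows this reference. Let $\psi(t)\in\mathbb R$ be its continuous swivel angle, measured from $q^\circ$.

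When the shoulder is unlocked, $a_2$ is parallel to $a_1\times a_3$. As $\psi$ approaches a locking value, this line tends to that of $a_1\times(e\times a_1)$. At a locked time that is a limit of unlocked times, $e,a_1,a_2,a_3$ are therefore coplanar, which is impossible. So the shoulder is locked always or never. Accordingly, $\psi$ is constant or avoids $2\pi\mathbb Z$. In either case it changes by less than $2\pi$.

The same argument for the wrist, in the frame rotating with the reference, shows that $\psi-t$ changes by less than $2\pi$. This is impossible, since $t$ changes by $4\pi$. ∎

## 5. Conclusion and Future Works

For a revolute arm without joint limits, the link twists and the initial tool direction determine how far a continuous controller can track orientation. Each additional orthogonal joint adds 90° to the best horizon, and each additional pair admits one more task parameter. Unlimited singularity-free tracking requires discontinuous dependence on the reference, and a finite table of switching decisions suffices once the total twist exceeds 180°.

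When the same revolute joints must also track position, $H$ is only an upper bound on the horizon, and we have not determined the exact value. A characterization of switching trackers on $SE(3)$ for general arms, and constructions that respect joint limits, also remain open.

## References

Baillieul, J., Hollerbach, J., and Brockett, R. (1984). Programming and control of kinematically redundant manipulators. *IEEE Conference on Decision and Control*.

Baker, D.R. and Wampler, C.W. (1988). On the inverse kinematics of redundant manipulators. *International Journal of Robotics Research*, 7(2).

Bhat, S.P. and Bernstein, D.S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39.

Bott, R. and Samelson, H. (1953). On the Pontryagin product in spaces of paths. *Commentarii Mathematici Helvetici*, 27.

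Bullo, F. and Murray, R.M. (1999). Tracking for fully actuated mechanical systems: a geometric framework. *Automatica*, 35.

Elias, A.J. and Wen, J.T. (2024). Redundancy parameterization and inverse kinematics of 7-DOF revolute manipulators. *Mechanism and Machine Theory*. arXiv:2307.13122.

Gottlieb, D.H. (1986). Robots and fibre bundles. *Bulletin de la Société Mathématique de Belgique*, 38.

Gottlieb, D.H. (1988). Topology and the robot arm. *Acta Applicandae Mathematicae*, 11.

Hogan, N. (1985). Impedance control: an approach to manipulation. *Journal of Dynamic Systems, Measurement, and Control*, 107.

Hollerbach, J.M. (1985). Optimum kinematic design for a seven degree of freedom manipulator. *Robotics Research: The Second International Symposium*.

Kapovich, M. and Millson, J.J. (1999). On the moduli space of a spherical polygonal linkage. *Canadian Mathematical Bulletin*, 42.

Khatib, O. (1987). A unified approach for motion and force control of robot manipulators: the operational space formulation. *IEEE Journal on Robotics and Automation*, 3.

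Kreutz-Delgado, K., Long, M., and Seraji, H. (1992). Kinematic analysis of 7-DOF manipulators. *International Journal of Robotics Research*, 11(5).

Lazer, A.C. and Solimini, S. (1988). Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Analysis*, 12.

Mayhew, C.G., Sanfelice, R.G., and Teel, A.R. (2013). On path-lifting mechanisms and unwinding in quaternion-based attitude control. *IEEE Transactions on Automatic Control*, 58.

Milnor, J. (1963). *Morse Theory*. Princeton University Press.

Pavešić, P. (2018). A topologist's view of kinematic maps and manipulation complexity. *Contemporary Mathematics*, 702. arXiv:1707.03899.

Seo, J., Prakash, N.P.S., Rose, A., Choi, J., and Horowitz, R. (2023). Geometric impedance control on SE(3) for robotic manipulators. *IFAC World Congress*.

Wampler, C.W. (1988). Winding number analysis of invertible workspaces for redundant manipulators. *International Journal of Robotics Research*, 7(5).

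## Appendix A

We prove Lemma 3. Throughout, $\Lambda>(k+1)\pi$. For a configuration $q$ and a unit vector $w$, let $A$ be the $n\times n$ matrix with $A_{ij}=w\cdot(a_i\times a_j)$ for $i<j$ and zeros elsewhere.

### A.1 The second variation at a singularity

**Lemma 6.** If $J^Tw=0$, then the form $x^TAx$ on $\ker J$ has at least $k+1$ positive and at least $k+1$ negative eigenvalues.

*Proof.* All axes lie in the plane $w^\perp$. Replacing $(a_i,x_i)$ by $(-a_i,-x_i)$ changes neither the constraint nor the form. We may therefore give $a_i$ the polar angle $\varphi_i$ about $w$, with $\varphi_{i+1}-\varphi_i\in\{\alpha_i,\pi-\alpha_i\}$. The interval $I=[\varphi_1,\varphi_n]$ has length $|I|\ge\Lambda$.

On $H_0^1(I)$ consider $\mathcal B(u)=\int(u^2-u'^2)$. Let $U$ consist of the functions that satisfy $u''+u=0$ between the nodes $\varphi_i$, and let $U_0$ consist of those that vanish at all nodes. Each gap is shorter than $\pi$, so $H_0^1=U\oplus U_0$. The sum is $\mathcal B$-orthogonal by integration by parts, and $\mathcal B\le0$ on $U_0$ by Wirtinger's inequality.

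Since $|I|>(k+1)\pi$, the form $\mathcal B$ is positive definite on the span of

$$
\sin\big(j\pi(\varphi-\varphi_1)/|I|\big),\qquad j=1,\dots,k+1 .
$$

The projection of this span to $U$ is therefore a positive definite subspace of dimension $k+1$.

Extend $u\in U$ by zero, and let $x_i$ be the jump of $u'$ at $\varphi_i$. Then $u(\varphi)=\sum_{\varphi_i<\varphi}x_i\sin(\varphi-\varphi_i)$. Its vanishing for $\varphi>\varphi_n$ means that $Jx=0$, and

$$
\mathcal B(u)=\sum_jx_ju(\varphi_j)=\sum_{i<j}x_ix_j\sin(\varphi_j-\varphi_i)=x^TAx .
$$

This gives $k+1$ positive eigenvalues. Replacing $w$ by $-w$ gives the negative ones. ∎

### A.2 Ascent directions near a singularity

**Lemma 7.** There is $\rho_0>0$ such that $\rho$ is smooth near $\{\rho\le\rho_0\}$ and the following holds. If $0<\rho(q)\le\rho_0$ and the restriction of $\rho$ to the fiber of $R$ is critical at $q$, then the Hessian of that restriction has at least $k+1$ positive eigenvalues.

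*Proof.* Since $JJ^T\succeq a_1a_1^T+a_2a_2^T$, its two largest eigenvalues are at least $1-\cos\alpha_1>0$. Where $\rho$ is small it is therefore a simple eigenvalue, smooth and with a locally smooth unit eigenvector $w$.

Put $h=J^Tw$, so that $\rho=|h|^2$ and $Jh=\rho w$. By (1), the derivative of $h$ in a direction $x$ is

$$
\dot h=A^Tx+J^T\dot w .
\tag{11}
$$

As $w\cdot\dot w=0$, this gives $\nabla\rho=2Ah$.

Suppose the claim fails along a sequence of fiberwise critical points with $\rho\to0$. At each one,

$$
Ah=J^T(\nu w+\eta)=\nu h+J^T\eta
\tag{12}
$$

for some $\nu\in\mathbb R$ and $\eta\perp w$. The two terms on the right are orthogonal. Hence $\nu$ and $\eta/|h|$ are bounded.

Pass to a subsequence along which $q$, $w$, $\nu$, $\eta/|h|$ and $\xi=h/|h|$ converge, and mark limits by a star. Since $J\xi=|h|w$, we have $\xi_*\in\ker J_*$. The row space of $J$ is $\mathbb R\xi\oplus J^T(w^\perp)$, so

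$$
\ker J\longrightarrow\ker J_*\cap\xi_*^\perp .
\tag{13}
$$

Let $\mathcal A$ be the compression of $A_*$ to $\ker J_*$. It is symmetric, because $x^T(A-A^T)y=w\cdot(Jx\times Jy)$. Dividing (12) by $|h|$ and passing to the limit gives $\mathcal A\xi_*=\nu_*\xi_*$.

A self-motion with velocity $x$ satisfies $J\ddot q=-\sum_{i<j}x_ix_j\,a_i\times a_j$. By (12), the fiberwise Hessian is therefore

$$
D^2\rho(x,x)-2(\nu w+\eta)\cdot\sum_{i<j}x_ix_j\,a_i\times a_j .
$$

At the limit point $h=0$. For $x\in\ker J_*$, equation (11) then gives $D^2\rho(x,x)=2|\dot h|^2\ge2|\mathcal Ax|^2$. The limiting form is thus at least

$$
2x^T\mathcal A(\mathcal A-\nu_*I)x .
$$

Take the eigenvectors of $\mathcal A$ with negative eigenvalues if $\nu_*\ge0$, and those with positive eigenvalues otherwise. By Lemma 6 they span a space of dimension at least $k+1$. This space is orthogonal to $\xi_*$, and the limiting form is positive definite on it. By (13), the Hessians eventually have $k+1$ positive eigenvalues, a contradiction. ∎

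### A.3 Deformation of a family

All deformations below are smooth, preserve $R$, and pass through regular configurations. Let $c>0$ be the supremum of $\min\rho\circ\psi$ over all deformations $\psi$ of $\phi$. It suffices to show that $c>\rho_0$. Suppose instead that $c\le\rho_0$.

We first show that every point of $\{\rho=c\}$ has a neighborhood $N$, and constants $\gamma,\Gamma>0$, that permit the following *move*. After an arbitrarily small preliminary deformation, any map $\psi$ from a compact $k$-manifold to the regular configurations can be deformed into a map $\psi'$ such that, pointwise,

$$
\operatorname{dist}(\psi,\psi')^2\le\Gamma\,\big(\rho(\psi')-\rho(\psi)\big),
\qquad
\rho(\psi')-\rho(\psi)\ge\gamma\ \text{ wherever }\psi\in N .
\tag{14}
$$

Let $\beta\ge0$ be a bump function equal to $1$ near the point and supported in a small chart of regular configurations. Take $N$ with closure in the interior of $\{\beta=1\}$.

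If the point is not fiberwise critical, choose a fiber coordinate $u$ with $\partial_u\rho>0$ on the chart. The time-one flow of $\beta\,\partial_u$ satisfies (14).

If the point is fiberwise critical, Lemma 7 gives coordinates $(u,z)$, with $u\in\mathbb R^{k+1}$, in which $R$ depends only on $z$ and $\partial_u^2\rho\succeq\kappa I$ for some $\kappa>0$. By the implicit function theorem, we may shift $u$ so that $\partial_u\rho(0,z)=0$.

The image of $u\circ\psi$ has measure zero in $\mathbb R^{k+1}$. An arbitrarily small translation of $u$, cut off outside a neighborhood of $\operatorname{supp}\beta$, therefore makes $\psi$ avoid $\{u=0\}\cap\operatorname{supp}\beta$.

Now flow for unit time along $\beta\,u/|u|$. Moving outward from radius $r_0$ to radius $r_1$ raises $\rho$ by at least

$$
\tfrac\kappa2(r_1^2-r_0^2)\ge\tfrac\kappa2(r_1-r_0)^2 .
$$

Points of $N$ move at least a fixed distance. This proves (14).

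Cover the compact set $\{\rho=c\}$ by such neighborhoods $N_1,\dots,N_m$, with common constants $\gamma,\Gamma$. Choose $r>0$ so that every ball of radius $r$ centered in $\{|\rho-c|\le r\}$ lies in some $N_i$. Take $\varepsilon>0$ with

$$
3\varepsilon<\gamma,\qquad 2\varepsilon+m\sqrt{3\Gamma\varepsilon}<r .
$$

Start from a deformation with $\min\rho\circ\psi>c-\varepsilon$, and perform the $m$ moves in turn. Make the preliminary deformations so small that together they change both position and $\rho$ by less than $\varepsilon$.

Suppose some point ends with $\rho\le c+\varepsilon$. Its total gain from the moves is at most $3\varepsilon$, and its initial value of $\rho$ is within $2\varepsilon$ of $c$. By (14), its position before every move is within $r$ of its starting point. For some $i$ it therefore lies in $N_i$ when move $i$ is made, and gains at least $\gamma>3\varepsilon$. This is a contradiction.

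The final map thus has $\min\rho\circ\psi>c+\varepsilon$, contrary to the definition of $c$. Hence $c>\rho_0$, which proves Lemma 3. ∎
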